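\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\cS}{\mathcal S}
\newcommand{\wg}{\widetilde g}
\newcommand{\KL}{\mathrm{KL}}

\title{How Large Must a Hessian Sketch Be?\\ Tight Round Complexity of Nonconvex Federated Learning with Sketched Hessians and Compressed Gradient Differences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In FLECS-CGD (Agafonov, Erraji and Tak\'a\v{c}, 2022), each of $n$ workers uploads a compressed gradient difference, a compressed $d\times m$ random sketch of its Hessian, and an $m\times m$ two-sided sketch. The nonconvex guarantee of the method is $O(\eps^{-4})$ rounds, the same order as for SGD. We determine how far any server can improve on this using the same messages. Let $\omega$ and $\omega'$ be the variance parameters of the gradient and sketch compressors. For small $\eps$ and $d=\widetilde\Omega(\eps^{-2})$, the optimal number of rounds is, up to absolute constants,
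\[
\frac{\bar\sigma^2}{\eps^2}+\min\Big\{\frac{L\Delta\bar\sigma^2}{\eps^4},\ \frac{L\Delta\bar\sigma\sqrt\rho}{\eps^3}\Big\},\qquad
\bar\sigma^2=\frac{(1+\omega)\sigma^2}{n},\quad \rho=\frac dm\min\Big\{1+\frac{\omega'}n,\frac dm\Big\}.
\]
The lower bound covers all randomized servers and holds even when the workers have identical losses and exact Hessians. In particular, sketches with fewer than $d\eps^2/\bar\sigma^2$ columns save at most a constant factor in the worst case.
\end{abstract}

\section{Introduction}

We study the stochastic federated problem
\begin{equation}\label{eq:problem}
\min_{w\in\R^d}\Big\{F(w):=\frac1n\sum_{i=1}^nf_i(w)\Big\},
\end{equation}
where worker $i$ can sample gradients and Hessians of a smooth, possibly nonconvex loss $f_i$. The goal is a point $\hat w$ with $\E\|\nabla F(\hat w)\|^2\le\eps^2$.

On one machine, first-order methods need order $\eps^{-4}$ stochastic gradients \cite{acd23}, and SGD attains this \cite{gl}. In the federated setting, gradients can be sent cheaply by compressing their differences from learned shifts \cite{diana}. Lower bounds for compressed first-order methods are given in \cite{he1,he2}.

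Second-order information can improve the exponent. Arjevani et al.\ \cite{acd20} obtain $O(\eps^{-3})$ from Hessian-vector products in directions chosen by the algorithm. Momentum versions appear in \cite{tc,sharp}, with extensions to heavy tails \cite{fradin} and to compression \cite{sadiev}. FLECS \cite{flecs} and FLECS-CGD \cite{cgd} instead multiply the Hessian by a \emph{random} matrix with $m\ll d$ columns. The bound stated in \cite{cgd} after $K$ rounds is $\E\|\nabla F(\hat w)\|^2=O(K^{-1/2})$, which shows no gain from the sketches. We ask whether a better analysis or a better server could produce one.

Existing lower bounds do not settle this. The closest is the $\Omega(\eps^{-3})$ bound of \cite{acd20}, where the adversary designs the Hessian noise so that it conceals the next direction of a chain function. Sketching noise is not under the adversary's control, and one exact random Hessian-vector product can expose that direction. For finite sums, Zhou \cite{zhou} shows that the $\eps^{-2}$ bound of \cite{peng} persists when component Hessians are returned. Guan and So \cite{guan} prove hardness of second-order stationarity for deterministic methods on functions with Lipschitz gradients. We know of no earlier lower bound for stochastic nonconvex optimization that depends on the size of a Hessian sketch.

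\paragraph{Contribution}
First, we prove a lower bound for every server that uses the messages of FLECS-CGD. Second, we match it with a method that stores no $d\times d$ matrix. This gives the optimal dependence on the sketch size, the number of workers and both compression levels, with no logarithmic gap. The lower bound is the main result. The method is an adaptation of known momentum techniques.

\paragraph{Organization}
Section~\ref{sec:prel} defines the class of methods and Section~\ref{sec:alg} presents the matching method. Section~\ref{sec:theory} states the results, and Section~\ref{sec:disc} discusses their consequences and scope. All proofs are in the appendix.

\section{Preliminaries}\label{sec:prel}

We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. The symbols $\kappa,\kappa_0,\kappa_1,\dots$ denote positive absolute constants.

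\begin{definition}
For $\omega\ge0$, a random map $Q:\R^d\to\R^d$ belongs to $\mathcal U(\omega)$ if $\E Q(x)=x$ and $\E\|Q(x)\|^2\le(1+\omega)\|x\|^2$ for all $x$.
\end{definition}

Gradients are compressed by some $Q\in\mathcal U(\omega)$. The matrix compressor $\mathcal C$ applies a member of $\mathcal U(\omega')$ independently to each column.

\begin{definition}\label{def:method}
A \emph{FLECS-type method} with sketch size $1\le m\le d$ performs these steps in round $k$.
\begin{enumerate}
\item The server chooses a point $w_k$ and shifts $h_k^i\in\R^d$, $B_k^i\in\R^{d\times d}$. They are arbitrary measurable functions of its past observations and private randomness.
\item A matrix $S_k\in\R^{d\times m}$ with independent $\mathcal N(0,1)$ entries is drawn and shown to everyone.
\item Worker $i$ samples a gradient $g_k^i$ and a Hessian $H_k^i$ at $w_k$, and sends
\[
c_k^i=Q(g_k^i-h_k^i),\qquad C_k^i=\mathcal C(H_k^iS_k-B_k^iS_k),\qquad M_k^i=S_k^\top H_k^iS_k .
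\]
\end{enumerate}
Given the past and the server's choices, the $n$ pairs $(g_k^i,H_k^i)$, the sketch and the randomness of the compressor calls are independent. After the last round the server outputs any point $\hat w$.
\end{definition}

This class contains FLECS-CGD with Gaussian sketches, for all of its Hessian updates, search directions and step sizes.

\section{Momentum with Sketched Hessians}\label{sec:alg}

Let $L$ bound the Hessians, $\Delta$ the initial gap and $\sigma^2$ the gradient variance, as specified in Section~\ref{sec:theory}. Put
\begin{equation}\label{eq:par}
V=\frac{(1+\omega)\sigma^2}{n\eps^2},\qquad N=\frac{L\Delta}{\eps^2},\qquad
\rho=\frac dm\min\Big\{1+\frac{\omega'}n,\frac dm\Big\},\qquad \Lambda=\min\{\rho,V\}.
\end{equation}

Algorithm~\ref{alg} uses the sketch to carry a gradient estimate from one iterate to the next. The Hessian correction at a random point of the step follows \cite{tc,sharp}, and the gradient shifts follow \cite{diana,cgd}. In every round we take $B_k^i=0$ and $\gamma=1/(1+\omega)$, and compute
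\[
\wg_k=\frac1n\sum_i(h_k^i+c_k^i),\quad \widetilde Y_k=\frac1n\sum_iC_k^i,\quad M_k=\frac1n\sum_iM_k^i,\quad h_{k+1}^i=h_k^i+\gamma c_k^i .
\]
Split $S_k=[S_k',S_k'']$ into $m_1=\lceil m/2\rceil$ and $m_2=\lfloor m/2\rfloor$ columns. Let $M_k'$ be the upper right $m_1\times m_2$ block of $M_k$. The correction for a step $\delta_k$ is
\begin{equation}\label{eq:J}
J_k=\begin{cases}
0&\text{if }\rho\ge V,\\
m^{-1}\widetilde Y_kS_k^\top\delta_k&\text{if }\rho<V\text{ and }1+\omega'/n\le d/m,\\
(m_1m_2)^{-1}S_k'M_k'(S_k'')^\top\delta_k&\text{otherwise.}
\end{cases}
\end{equation}

\begin{algorithm}[h]
\caption{Momentum with sketched Hessians}\label{alg}
\begin{algorithmic}[1]
\REQUIRE step size $\alpha$, weight $\lambda$, round counts $K_0,K_1,K$.
\STATE Starting from zero shifts, run $K_0+K_1$ rounds at $x_0=0$.
\STATE Let $v_0$ be the mean of $\wg$ over the last $K_1$ of these rounds. Keep the shifts.
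\FOR{$k=0,\dots,K-1$}
\STATE Set $\delta_k=-\alpha v_k$ and $x_{k+1}=x_k+\delta_k$.
\STATE Run one round at a uniformly random point $w_k$ of the segment $[x_k,x_{k+1}]$.
\STATE Set $v_{k+1}=(1-\lambda)(v_k+J_k)+\lambda\wg_k$.
\ENDFOR
\RETURN $\hat w$ drawn uniformly from $x_0,\dots,x_{K-1}$.
\end{algorithmic}
\end{algorithm}

\paragraph{Communication complexity}
Uploads have the same size as in FLECS-CGD. The server broadcasts only $w_k$ and the seed of $S_k$.

\paragraph{Step complexity}
A worker evaluates one gradient and $m$ Hessian-vector products. After averaging the messages, the server needs $O(md)$ time and memory.

\section{Complexity Analysis}\label{sec:theory}

\begin{assumption}\label{a1}
Each $f_i$ is twice continuously differentiable with $\|\nabla^2f_i\|\le L$, and $F(0)-\inf F\le\Delta$.
\end{assumption}

\begin{assumption}\label{a2}
Given the past and $w_k$, the samples $g_k^i$ and $H_k^i$ have means $\nabla f_i(w_k)$ and $\nabla^2f_i(w_k)$. Moreover $\E\|g_k^i-\nabla f_i(w_k)\|^2\le\sigma^2$ and $\|H_k^i\|\le L$.
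\end{assumption}

\begin{assumption}\label{a3}
For all $w$, $\frac1n\sum_i\|\nabla f_i(w)-\nabla F(w)\|^2\le\zeta^2$.
\end{assumption}

As in \cite{cgd}, no Lipschitz constant is imposed on the Hessian. In the notation \eqref{eq:par}, the quantity in the abstract is
\[
K_\star=V+N\sqrt{\Lambda V}.
\]

\begin{theorem}[Lower bound]\label{thm:lower}
There is an absolute constant $\kappa_0$ such that the following holds. Let $V\ge1$, $N\ge\kappa_0$ and $d\ge\kappa_0(N+V)\log(N+V)$. There are admissible compressors $Q,\mathcal C$ for which every FLECS-type method with $K\le K_\star/\kappa_0$ rounds has
\[
\E\|\nabla F(\hat w)\|^2>\eps^2
\]
on some instance satisfying Assumptions~\ref{a1}--\ref{a3}. In this instance $f_1=\dots=f_n=F$, the gradient noise is additive and Gaussian, and $H_k^i=\nabla^2F(w_k)$ exactly.
\end{theorem}

The proof has three parts. We first add a tiny, rapidly oscillating term to the objective, so that its exact Hessians behave as if they carried Gaussian noise. Prescribing derivatives by fine oscillations is an idea from convex integration \cite{ms}. We then build a chain of hidden directions, each of which must be learned to constant correlation before the next becomes visible. Random chains go back to \cite{carmon,acd23}, and \cite{peng,xia} also charge each link an information cost. Finally, we show that a round reveals $O(d/V)$ nats about the current direction, whereas order $d$ are needed.

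\begin{theorem}[Upper bound]\label{thm:upper}
Let Assumptions~\ref{a1}--\ref{a3} hold and $\sigma^2\ge(n+\omega)\eps^2$. Suppose that $m\ge2$ or $d\ge V$. With suitable parameters, and for all admissible compressors, Algorithm~\ref{alg} attains $\E\|\nabla F(\hat w)\|^2\le\eps^2$ within
\[
O\Big(K_\star+(1+\omega)\log\Big(2+\frac{\zeta^2+2L\Delta}{\sigma^2}\Big)\Big)\quad\text{rounds.}
\]
\end{theorem}

\begin{corollary}\label{cor}
Let the conditions of Theorem~\ref{thm:lower} hold, together with $\sigma^2\ge(n+\omega)\eps^2\log\big(3+(\zeta^2+2L\Delta)/\sigma^2\big)$. Then the optimal number of rounds of a FLECS-type method, in the worst case over instances and compressors, is $\Theta(K_\star)$.
\end{corollary}

Indeed, here $d\ge V$, and the logarithmic term of Theorem~\ref{thm:upper} is at most $V$.

\section{Discussion}\label{sec:disc}

In the range of Corollary~\ref{cor}, we obtain the following picture of FLECS-CGD.

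\textbf{Sketch size.} If $m\le d/V$, then $K_\star=\Theta(NV)$, which is attained without any sketch. So for fixed $m$, the order $K^{-1/2}$ of \cite{cgd} cannot be improved by a dimension-free bound. For larger $m$ and $\omega'\le n$, the term $NV$ shrinks by a factor of order $\sqrt{mV/d}$.

\textbf{Sketch compression.} Compression with $\omega'\le n$ costs only a constant factor. Once $\omega'\ge nd/m$, the matrices $C_k^i$ can be dropped, since the small matrices $M_k^i$ alone give the optimal rate.

\textbf{Total upload.} Since $d\ge V$ and $\rho\ge d/m$, we have $mK_\star\ge V+NV$. Thus, when a round costs order $md$ bits, $m=1$ is optimal up to a constant. The experiments of \cite{cgd} also favor $m=1$, although they concern convex problems.

\textbf{Scope.} The lower bound needs $w_k$ to be chosen without looking at $S_k$, as it is in FLECS-CGD. The hard functions have very large third derivatives, and the protocol returns no function values. The complexity under a Lipschitz Hessian, in small dimension, or with negligible gradient noise is not determined here.

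\appendix
\section{Proofs}

\subsection{Basic facts}

Let $\theta$ be uniform on the unit sphere of $\R^d$ and let $t\ge0$. For a unit vector $v$ and a $1$-Lipschitz function $h$,
\begin{equation}\label{eq:sphere}
\Prob(\langle\theta,v\rangle\ge t)\le e^{-dt^2/2},\qquad \Prob\big(h(\theta)\ge\E h(\theta)+t\big)\le2e^{-\kappa dt^2};
\end{equation}
see \cite[Lemma 2.2]{ball} and \cite[Theorem 5.1.4]{ver}. A standard Gaussian $d\times p$ matrix with $p\ge d$ satisfies \cite[Theorem II.13]{ds}
\begin{equation}\label{eq:ds}
\Prob(s_{\max}>\sqrt p+\sqrt d+t)\le e^{-t^2/2},\qquad\Prob(s_{\min}<\sqrt p-\sqrt d-t)\le e^{-t^2/2}.
\end{equation}
For laws $P,P'$ and an event $E$, data processing gives
\begin{equation}\label{eq:fano}
P(E)\log\big(1/P'(E)\big)\le\KL(P\|P')+\log2 .
\end{equation}
We also use Pinsker's inequality and $\KL(\mathcal N(\mu,s^2I)\|\mathcal N(\mu',s^2I))=\|\mu-\mu'\|^2/(2s^2)$.

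Symmetric $d\times d$ matrices carry the Frobenius inner product. We write $Z$ for a standard Gaussian element of this space and $P_\cS$ for the orthogonal projection onto a subspace $\cS$.

\subsection{Proof of Theorem~\ref{thm:lower}}

We use erasure compressors. Let $Q(x)=(1+\omega)x$ with probability $1/(1+\omega)$, and $Q(x)=0$ otherwise. Let $\mathcal C$ do the same to each column, with $\omega'$ in place of $\omega$.

Consider a round whose sketch has columns $s_1,\dots,s_m$. Let $\cS$ be the span of all matrices $s_as_b^\top+s_bs_a^\top$, together with all $vs_a^\top+s_av^\top$ for which $v\in\R^d$ and column $a$ survives at some worker. If every worker has the Hessian $A$, then the matrix messages depend on $A$ only through $P_\cS A$. The law of $\cS$ is invariant under orthogonal conjugation. A column survives somewhere with probability at most $\min\{1,n/(1+\omega')\}\le2/(1+\omega'/n)$. Therefore
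\begin{equation}\label{eq:dim}
\E\dim\cS\le m^2+\frac{2md}{1+\omega'/n}\le\frac{3d^2}\rho .
\end{equation}

\subsubsection*{Step 1. Exact Hessians can imitate noisy ones}

Put $\nu=L/(256\sqrt d)$. A round of the \emph{noisy game} on a function $f$ runs as follows.
\begin{enumerate}
\item The player chooses a point $x$. It either names a previously stored matrix $A$, or has a new hidden matrix $A=\nabla^2f(x)+\nu Z$ stored, with fresh $Z$.
\item The sketch and all erasure coins are drawn and revealed.
\item The player receives $P_\cS A$. For each worker whose gradient survives, it also receives an independent sample from $\mathcal N(\nabla f(x),\sigma^2I/d)$.
\end{enumerate}

\begin{lemma}\label{lem:wishart}
Let $p=64d$. Let $a_1,\dots,a_p\sim\mathcal N(0,I/p)$ and uniform signs $\xi_1,\dots,\xi_p$ be independent. Then $\Prob(\|\sum_la_la_l^\top\|>2)\le e^{-d}$. Moreover, $W=\frac L8\sum_l\xi_la_la_l^\top$ is within total variation distance $2e^{-d}$ of $\nu Z+W'$, for some random symmetric $W'$ independent of $Z$.
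\end{lemma}

\begin{proof}
The first claim is \eqref{eq:ds} with $t=\sqrt{2d}$.

By Hoeffding's inequality, both signs occur at least $16d$ times, except with probability $2e^{-8d}$. Condition on such signs and form $16d$ disjoint pairs $(a,a')$ of opposite sign. For each pair,
\[
aa^\top-a'a'^\top=bb'^\top+b'b^\top,\qquad b=(a+a')/\sqrt2,\quad b'=(a-a')/\sqrt2 ,
\]
and $b,b'$ are independent $\mathcal N(0,I/p)$ vectors. The pairs therefore contribute $XY^\top+YX^\top$, where $X,Y\in\R^{d\times16d}$ have independent $\mathcal N(0,1/p)$ entries.

By \eqref{eq:ds}, $s_{\min}(X)\ge1/8$ except with probability $e^{-d}$. Given such an $X$, the columns of $XY^\top$ are independent centered Gaussians with covariance $XX^\top/p\succeq I/(64^2d)$. Hence $XY^\top$ is distributed as $G/(64\sqrt d)$ plus an independent matrix. Here $G$ is a standard Gaussian $d\times d$ matrix, independent of $X$, the signs and the unpaired vectors. Finally, $(G+G^\top)/2$ has the law of $Z$.
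\end{proof}

\begin{lemma}\label{lem:mask}
Let $f$ be a random $C^\infty$ function with $\|\nabla^2f\|\le L/2$ and $f(0)-\inf f\le\Delta/2$, whose third derivatives have a deterministic bound. Fix a $K$-round FLECS-type method. There are a random function $F$ and a $K$-round player of the noisy game on $f$ such that:
\begin{enumerate}
\item[(a)] $F$ always satisfies Assumption~\ref{a1} with $f_i=F$, and $\sup\|\nabla F-\nabla f\|\le\eps$;
\item[(b)] if the method is run on $F$ with exact Hessians and gradient noise $\mathcal N(0,\sigma^2I/d)$, then the laws of $(f,\text{output})$ for the method and for the player are within total variation distance $5Ke^{-d}+1/50$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Construction.} We use parameters $\eta\in(0,1/8)$, an integer $I_0$ and $r_0>0$, chosen in this order at the end. In this proof only, $O(\cdot)$ may depend on all parameters other than $r$ and $r_0$.

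Fix $I_0$ numbers $r\in(0,r_0]$ for which the intervals $[r^3,\sqrt d\,r]$ are disjoint, and draw $r$ uniformly among them. Draw $z$ uniformly from $[0,1)^d$. Tile $\R^d$ by the cubes $U=x_U+r[0,1)^d$ with $x_U\in r(z+\mathbb Z^d)$. Independently for each cube, draw vectors $a_{U,l}$ as in Lemma~\ref{lem:wishart} and uniform numbers $t_{U,l}\in[0,1]$. Let $\mathbf 1_U$ indicate the event $\|\sum_la_{U,l}a_{U,l}^\top\|\le2$.

Choose a smooth $\phi:\R^d\to[0,1]$ that is supported in $(0,1)^d$ and equals $1$ on $[\eta,1-\eta]^d$. Choose a smooth $1$-periodic $\vartheta$ with $|\vartheta''|\le1$, with $\vartheta''=1$ on $[\eta,\frac12-\eta]$, and with $\vartheta''(t+\frac12)=-\vartheta''(t)$. Let $f_U$ be the second-order Taylor polynomial of $f$ at $x_U$. For $x\in U$ set
\[
F(x)=f(x)+\phi\Big(\frac{x-x_U}r\Big)\Big[f_U(x)-f(x)+\mathbf 1_U\frac{Lr^4}8\sum_{l=1}^p\vartheta\Big(\frac{\langle a_{U,l},x\rangle}{r^2}+t_{U,l}\Big)\Big].
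\]
We call the arguments of $\vartheta$ \emph{phases}. The bracket is $O(r^3)$, its gradient is $O(r^2)$, and its Hessian has norm at most $L/4+O(r)$. Hence $F$ is smooth and, uniformly,
\[
|F-f|=O(r^3),\qquad\|\nabla F-\nabla f\|=O(r^2),\qquad\|\nabla^2F\|\le3L/4+O(r).
\]
This gives (a) for small $r_0$. For (b) we modify the true run three times.

\emph{Run 1.} Center the gradient samples at $\nabla f$ instead of $\nabla F$. This costs $O(r_0^2)$ in total variation.

\emph{Run 2.} In addition, at the first query $x$ in a cube $U$, store
\[
A_U=\nabla^2f(x_U)+\tfrac L8\textstyle\sum_l\xi_la_{U,l}a_{U,l}^\top .
\]
Here $\xi_l=1$ if the $l$th phase at $x$ has fractional part below $\frac12$, and $\xi_l=-1$ otherwise. Use $A_U$ as the Hessian at every query in $U$. Runs 1 and 2 coincide unless one of the following occurs in Run 2:
\begin{enumerate}
\item[(i)] at a first query in a cube, $\mathbf 1_U=0$ or some phase is within $2\eta$ of $\frac12\mathbb Z$;
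\item[(ii)] some query $x\in U$ has $(x-x_U)/r\notin(\eta,1-\eta)^d$;
\item[(iii)] the distance between two queries lies in $[r^3,\sqrt d\,r]$.
\end{enumerate}
Indeed, if none occurs, all queries in $U$ are within $r^3$ of the first. Their phases then differ from those at the first by at most $\sqrt2\,r<\eta$, so $\nabla^2F=A_U$ at all of them.

In Run 2 the data of an unvisited cube are independent of the past. So (i) has probability at most $K(e^{-d}+8p\eta)$, and each $A_U-\nabla^2f(x_U)$ is a fresh copy of $W$.

\emph{Run 3.} Store $\nabla^2f(x)+\nu Z+W'$ instead of $A_U$. By Lemma~\ref{lem:wishart} and $\|\nabla^2f(x)-\nabla^2f(x_U)\|_F=O(r)$, this changes the joint law of $f,r,z$ and the transcript by at most $2Ke^{-d}+O(r_0)$. A player of the noisy game can produce Run 3 by drawing $r$, $z$ and the matrices $W'$ itself.

It remains to bound (ii) and (iii) in Run 3. Index the fresh random variables by the round, and condition on everything except $(r,z)$. The queries depend on $(r,z)$ only through the partition of the rounds according to their cubes. There are at most $K^K$ partitions, and each determines a fixed sequence of queries. For a fixed sequence, (ii) has probability at most $2Kd\eta$ and (iii) at most $K^2/I_0$.

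We compare Runs 2 and 3 twice, once for these events and once for the output. The total distance is at most
\[
5Ke^{-d}+8Kp\eta+K^K(2Kd\eta+K^2/I_0)+O(r_0).
\]
Take $\eta$ small, then $I_0$ large, then $r_0$ small.
\end{proof}

\subsubsection*{Step 2. A chain of hidden directions}

Fix a smooth nondecreasing $\varsigma$ with $\varsigma=0$ on $(-\infty,1]$ and $\varsigma=1$ on $[2,\infty)$. For $\beta\in(0,1/20]$ and $R>0$ define
\begin{gather*}
\Gamma(y)=\varsigma(2y),\qquad b(t)=1-\varsigma(16t),\qquad\chi(x)=1-\varsigma(\|x\|^2/R^2),\\
\Upsilon(y)=y\,[\varsigma(y/\beta)-\varsigma(y/\beta-2)],\qquad\Phi(y)=2\int_0^y[\varsigma(t/\beta-1)-\varsigma(t)]\,dt .
\end{gather*}
The function $\Upsilon$ vanishes outside $(\beta,4\beta)$, lies between $0$ and $y$, and equals $y$ on $[2\beta,3\beta]$. The function $\Phi$ vanishes for $y\le2\beta$. It satisfies $0\le\Phi\le4$ and $0\le\Phi'\le2$, with $\Phi'=2$ on $[3\beta,1]$.

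Let $u_1,\dots,u_T$ be orthonormal. Write $y_l=\langle u_l,x\rangle$ and $y_0=1$. Let $\Pi_i$ project onto the orthogonal complement of $u_1,\dots,u_{i-1}$. For $0\le j\le T$ put
\begin{gather*}
z_i^j=\Pi_ix-\sum_{l=i}^j\Upsilon(y_l)u_l,\qquad G_j(x)=\sum_{i=1}^j\Gamma(y_{i-1})\,b(\|z_i^j\|^2)\,y_i,\\
\varphi_j(x)=\frac{\|x\|^2}2-\chi(x)\Big[\sum_{i=1}^j\Phi(y_i)+5\beta G_j(x)\Big].
\end{gather*}
The hard function is $\varphi=\varphi_T$. The $i$th summand of $G_T$ pushes $x$ along $u_i$, but only when $y_{i-1}$ is large and the tail $z_i^T$ is small. We also need the stage functions
\[
\widetilde\varphi_j(x)=\varphi_{j-1}(x)-\chi(x)\Phi(y_j)-\psi_j(x)y_j,\qquad\psi_j(x)=5\beta\chi(x)\Gamma(y_{j-1})b(\|\Pi_jx\|^2).
\]
Note that $\varphi_{j-1}$ and $\psi_j$ involve only $u_1,\dots,u_{j-1}$. We say that $x$ \emph{finds} $u_j$ if $y_j\ge\beta\max\{1,\|\Pi_jx\|\}$.

\begin{lemma}\label{lem:chain}
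There are absolute constants $\beta$, $\kappa_2$ and $\ell\ge1$ such that the following hold with $R=\kappa_2\sqrt T$.
\begin{enumerate}
\item[(a)] $\|\nabla^2\varphi\|\le\ell$ and $\varphi(0)-\inf\varphi\le5T$.
\item[(b)] If $\|x\|\ge R$ or $y_T<1$, then $\|\nabla\varphi(x)\|\ge2\beta$.
\item[(c)] We have $\varphi=\widetilde\varphi_j$ near $x$ if $\|x\|>2R$. The same holds if $x$ does not find $u_j$ and $y_l<\beta$ for all $l>j$.
\item[(d)] $\|\nabla\widetilde\varphi_j-\nabla\varphi_{j-1}\|=O(1)$. If $|q-y_j|\le1/d$ and
\[
\bar A(x,q)=\nabla^2\varphi_{j-1}(x)-\Phi(q)\nabla^2\chi(x)-q\nabla^2\psi_j(x),
\]
then $\nabla^2\widetilde\varphi_j(x)-\bar A(x,q)=D+D'$ for symmetric $D,D'$ with $\operatorname{rank}D\le2$, $\|D\|=O(1)$ and $\|D'\|_F^2=O(1/d)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Call $i$ \emph{active} at $x$ if $y_{i-1}\ge1/2$ and $\|z_i^T\|^2\le1/8$. An inactive summand of $G_T$ vanishes near $x$. At most one index is active: if $i<i'$ were both active, then $z_i^T$ would have the coordinate $y_{i'-1}\ge1/2$.

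An active index has $|y_i|\le8^{-1/2}+4\beta\le1$. Also $|\Upsilon'|\le1+8\sup|\varsigma'|$. Hence $|G_T|\le1$ and $\|\nabla G_T\|\le\kappa_1$, where $\kappa_1$ does not depend on $\beta$. Fix $\beta$ with $(5\kappa_1+2)\beta<1/4$.

In an orthonormal basis extending $(u_l)$, the Hessian of $\|z_i^T\|^2$ is diagonal with bounded entries. So $\|\nabla^2G_T\|=O(1)$. The bracket $\Psi$ in the definition of $\varphi$ therefore satisfies $|\Psi|\le5T$, $\|\nabla\Psi\|\le3\sqrt T$ and $\|\nabla^2\Psi\|=O(1)$. Since $\|\nabla\chi\|=O(1/R)$, $\|\nabla^2\chi\|=O(1/R^2)$ and $\varphi(0)=0$, part (a) follows.

(b) For $\|x\|\ge R$ we have $\|\nabla\varphi\|\ge R-3\sqrt T-O(T/R)\ge1$, once $\kappa_2$ is large.

Now suppose that $\|x\|<R$, $y_T<1$ and $\|\nabla\varphi(x)\|<2\beta$. The vector
\[
v=x-\textstyle\sum_l\Phi'(y_l)u_l=\nabla\varphi(x)+5\beta\nabla G_T(x)
\]
has norm below $1/4$. Its coordinate $v_l=y_l-\Phi'(y_l)$ would be at most $-1$ if $y_l\in[3\beta,1]$. So none of $y_1,\dots,y_T$ lies in that interval.

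Let $k\in\{0,\dots,T-1\}$ be the largest index with $y_k\ge1$. For $l>k$ we have $y_l<3\beta$. Then $|y_l-\Upsilon(y_l)|\le|v_l|$, because $v_l=y_l$ for $y_l\le2\beta$ and the left side vanishes on $[2\beta,3\beta]$. The vectors $z_{k+1}^T$ and $v$ have the same component orthogonal to all $u_l$. Thus $\|z_{k+1}^T\|\le\|v\|<1/4$.

Hence $k+1$ is the active index and $G_T=\Gamma(y_k)y_{k+1}$ near $x$. This gives $\langle u_{k+1},\nabla\varphi(x)\rangle=v_{k+1}-5\beta<-2\beta$, a contradiction.

(c) For $\|x\|>2R$ both functions equal $\|x\|^2/2$. The other condition is open, so it suffices to compare values at $x$. We have $\Gamma(y_l)=\Upsilon(y_l)=\Phi(y_l)=0$ for $l>j$.

If $y_j<\beta$, the same holds for $l=j$. Then $z_i^T=z_i^{j-1}$ for $i<j$ and $z_j^T=\Pi_jx$, and the summands with $i>j$ vanish. This proves the equality.

Otherwise $\beta\le y_j<\beta\|\Pi_jx\|$, so $\|\Pi_{j+1}x\|^2>1-\beta^2>1/8$. The summands of $G_T$ with $i>j+1$ vanish because $\Gamma(y_{i-1})=0$. Every other occurrence of $b$, in $G_T$, $G_{j-1}$ or $\psi_j$, has argument at least $\|\Pi_{j+1}x\|^2$ and so vanishes. The equality follows again.

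(d) The functions $\chi,\psi_j$ and their first two derivatives are $O(1)$, and $|y_j|\le1$ on the support of $\psi_j$. This gives the gradient bound. With $v'=\Phi'(y_j)\nabla\chi+\nabla\psi_j$, differentiation gives
\[
D=-u_jv'^\top-v'u_j^\top-\chi\Phi''(y_j)u_ju_j^\top,\qquad D'=(\Phi(q)-\Phi(y_j))\nabla^2\chi+(q-y_j)\nabla^2\psi_j .
\]
Here $\|D'\|=O(1/d)$, so $\|D'\|_F^2=O(1/d)$.
\end{proof}

\subsubsection*{Step 3. Each direction takes order $V$ rounds}

The player may sketch a stored matrix repeatedly and stop adaptively. The next lemma controls all stopping times at once.

\begin{lemma}\label{lem:proj}
Let $\cS_1,\dots,\cS_\tau$ be random subspaces of symmetric matrices, each with a law invariant under orthogonal conjugation. For a fixed unit vector $v$ there is a random variable $X\ge0$ with $\E X=O(\log(2\tau)/d)$ such that
\[
\|P_{\cS_t}(vv^\top)\|_F^2\le4\dim\cS_t/d^2+X\qquad\text{for all }t\le\tau .
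\]
\end{lemma}

\begin{proof}
Let $\mu_t^2=2\dim\cS_t/d^2+1/d$ and $Y_t=(\|P_{\cS_t}(vv^\top)\|_F-\mu_t)_+$. By invariance, the law of $Y_t$ is unchanged if $v$ is replaced by an independent uniform unit vector $\theta$. For an orthonormal basis $(E_a)$ of $\cS_t$,
\[
\E_\theta\|P_{\cS_t}(\theta\theta^\top)\|_F^2=\sum_a\frac{2+(\operatorname{tr}E_a)^2}{d(d+2)}\le\mu_t^2,
\]
since $\sum_a(\operatorname{tr}E_a)^2=\|P_{\cS_t}I\|_F^2\le d$. The map $\theta\mapsto\|P_{\cS_t}(\theta\theta^\top)\|_F$ is $2$-Lipschitz on the sphere. By \eqref{eq:sphere}, $\Prob(Y_t>s)\le2e^{-\kappa ds^2/4}$. A union bound and integration give $\E\max_tY_t^2=O(\log(2\tau)/d)$. Take $X=2/d+2\max_tY_t^2$.
\end{proof}

Now set
\[
\eps_1=\frac{2\eps}\beta,\qquad L_1=\frac L{2\ell}\sqrt{\frac\Lambda V},\qquad
T=\Big\lfloor\frac{\beta^2}{80\ell}N\sqrt{\frac\Lambda V}\Big\rfloor,\qquad f(w)=\frac{\eps_1^2}{L_1}\varphi\Big(\frac{L_1w}{\eps_1}\Big),
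\]
where $(u_1,\dots,u_T)$ is a uniformly random orthonormal frame. By Lemma~\ref{lem:chain}(a), $\|\nabla^2f\|\le L/2$ and $f(0)-\inf f\le\Delta/2$. All realizations of $f$ are rotations of one smooth function that is quadratic outside a ball. So its third derivatives have a deterministic bound, as Lemma~\ref{lem:mask} requires. For large $\kappa_0$, the hypotheses of the theorem give
\begin{equation}\label{eq:dlarge}
T\le N\le d/2,\qquad V\log(2d)\le d,\qquad4R+1\le d .
\end{equation}

\begin{lemma}\label{lem:game}
There is an absolute constant $\kappa_4\le1$ such that, if $T\ge2$ and $K\le\kappa_4V(T-1)/4$, the output of every $K$-round player of the noisy game on $f$ satisfies $\Prob(\|\nabla f(\hat w)\|\ge4\eps)\ge7/24$.
\end{lemma}

\begin{proof}
Rescale so that the game is played on $\varphi$. The gradient noise then has covariance $\sigma^2I/(d\eps_1^2)$, the matrix noise is $(\nu/L_1)Z$, and the threshold $4\eps$ becomes $2\beta$. Fix the player's random seed. Regard its output as query $K+1$, and let it keep querying forever.

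Define a \emph{staged game} as follows. Put $j_0=0$ and $j_1=1$. For $k\ge2$, let $j_k=j_{k-1}+1$ if $j_{k-1}<T$ and the query $x_k$ finds $u_{j_{k-1}}$. Otherwise let $j_k=j_{k-1}$. Round $k$ belongs to stage $j_k$. Its gradient samples and any newly stored matrix are generated from $\widetilde\varphi_{j_k}$ instead of $\varphi$.

\emph{Later directions stay hidden.} The event $\{j_{k-1}=j\}$, and the query $x_k$ on that event, are determined by $u_1,\dots,u_j$ and by randomness independent of the frame. Given these, each $u_l$ with $l>j$ is uniform on the unit sphere of a space of dimension at least $d/2$. By \eqref{eq:sphere}, the event
\begin{equation}\label{eq:hidden}
\text{for all }k\le K+1:\qquad\|x_k\|>2R\quad\text{or}\quad\langle u_l,x_k\rangle<\beta\ \text{ for all }l>j_{k-1}
\end{equation}
fails with probability at most $(K+1)T\exp(-\beta^2d/(16R^2))$. This is at most $1/24$ for large $\kappa_0$, because $K\le VN$, $R^2\le\kappa_2^2N$ and $d\ge\kappa_0N\log(N+V)$.

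Suppose that \eqref{eq:hidden} holds and $j_K<T$. Then no query $x_k$ with $k\le K$ and $\|x_k\|\le2R$ finds $u_{j_k}$. By Lemma~\ref{lem:chain}(c), the staged and noisy games driven by the same randomness agree for $K$ rounds. By Lemma~\ref{lem:chain}(b), $\|\nabla\varphi(x_{K+1})\|\ge2\beta$. It therefore suffices to show that $\Prob(j_K<T)\ge1/3$.

\emph{Information within a stage.} Condition on the history at the start of a stage $j<T$, including $u_1,\dots,u_{j-1}$ and all previously stored matrices in full. Then $u=u_j$ is uniform on the unit sphere of the range of $\Pi_j$.

Let $1\le\tau\le V$ be an integer, and continue for $\tau$ rounds using $\widetilde\varphi_j$, whatever the queries are. For each query with $\|x\|\le2R$, add to the transcript the number $q$ obtained by rounding $\langle u,x\rangle$ toward zero to a multiple of $1/d$. For other queries put $q=0$. By \eqref{eq:dlarge}, $q$ lies in a fixed grid of at most $d^2$ points. Let $P$ be the joint law of $u$ and the transcript.

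Define a reference law $P'$ with the same player and the same law of $u$. Under $P'$, each $q$ is uniform on the grid, gradient samples have mean $\nabla\varphi_{j-1}(x)$, and new matrices have mean $\bar A(x,q)$. The transcript is then independent of $u$. By the chain rule, $\KL(P\|P')$ is the sum of three contributions.
\begin{itemize}
\item The numbers $q$ contribute at most $2\tau\log d\le2\tau d/V$.
\item The expected number of gradient samples is $\tau n/(1+\omega)$. By Lemma~\ref{lem:chain}(d), each contributes $O(d\eps^2/\sigma^2)$. Their total is $O(\tau d/V)$.
\item Each use of a new matrix reveals its projection onto the orthogonal increment of the subspace observed so far. Under both laws, the noise in that projection is a fresh isotropic Gaussian. The matrices thus contribute
\begin{equation}\label{eq:matkl}
\frac{L_1^2}{2\nu^2}\,\E_P\sum_A\|P_{\cS_A}(D_A+D_A')\|_F^2 .
\end{equation}
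The sum runs over the at most $\tau$ new matrices. The space $\cS_A$ is the sum of all subspaces through which $A$ was observed. The matrices $D_A,D_A'$ come from Lemma~\ref{lem:chain}(d), and are zero if $A$ was created at a point with $\|x\|>2R$.
\end{itemize}

To bound \eqref{eq:matkl}, attach to each new matrix its own i.i.d.\ sequence of sketches and coins, and use the $t$th entry at its $t$th use. The law of the game is unchanged, because the matrix is named before the sketch is drawn. This sequence is independent of $D_A$.

Apply Lemma~\ref{lem:proj} to the partial sums of the resulting subspaces and to the at most two eigenvectors of $D_A$ with nonzero eigenvalue. Together with $\|D_A'\|_F^2=O(1/d)$, this gives
\[
\E_P\sum_A\|P_{\cS_A}(D_A+D_A')\|_F^2=O\Big(\frac{\E_P\sum_A\dim\cS_A}{d^2}+\frac{\tau\log(2\tau)}d\Big)=O\Big(\frac\tau\rho+\frac\tau V\Big)=O\Big(\frac\tau\Lambda\Big).
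\]
The second step uses \eqref{eq:dim} and \eqref{eq:dlarge}. Since $L_1^2/\nu^2=O(d\Lambda/V)$, we conclude that $\KL(P\|P')\le\kappa_3\tau d/V$.

\emph{Length of a stage.} The stage has at most $\tau$ rounds exactly when one of the $\tau$ queries after its first query finds $u$. Under $P'$, by \eqref{eq:sphere}, this has probability at most $\tau e^{-\beta^2d/4}\le e^{-\beta^2d/8}$. By \eqref{eq:fano}, its probability under $P$ is at most
\[
\frac{8\kappa_3\tau}{\beta^2V}+\frac{8\log2}{\beta^2d}.
\]
Take $\kappa_4=\min\{1,\beta^2/(32\kappa_3)\}$ and $\tau=\lfloor\kappa_4V\rfloor$. For large $\kappa_0$ the bound is at most $1/2$.

Call a stage \emph{short} if it is reached and has at most $\kappa_4V$ rounds. Each stage $j<T$ is short with probability at most $1/2$; this is trivial if $\lfloor\kappa_4V\rfloor=0$. By Markov's inequality, with probability at least $1/3$, at least $(T-1)/4$ of these stages are not short. On that event, stage $T$ does not begin within the first $\kappa_4V(T-1)/4$ rounds. Hence $j_K<T$.
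\end{proof}

\subsubsection*{Step 4. Conclusion}

Suppose that $T\ge2$. Then $K_\star=O(V(T-1))$, so Lemma~\ref{lem:game} applies to every $K\le K_\star/\kappa_0$. Also $K\le VN\le d^2$, so $5Ke^{-d}+1/50\le1/24$. Lemmas~\ref{lem:mask} and~\ref{lem:game} give $\Prob(\|\nabla F(\hat w)\|\ge3\eps)\ge1/4$. Some realization of $F$ therefore has $\E\|\nabla F(\hat w)\|^2\ge9\eps^2/4$.

Suppose that $T\le1$. Then $K_\star=O(V)$, so we may assume $K\le V/36$. Fix a unit vector $v$ and take
\[
F_\pm(w)=\tfrac L2\|w\|^2\pm3\eps\langle v,w\rangle,
\]
with gradient noise $\mathcal N(0,\sigma^2vv^\top)$. Both functions have gap $9\eps^2/(2L)\le\Delta$ and the same Hessian. The divergence between the two transcripts is at most $18K/V\le1/2$, so their total variation distance is at most $1/2$. The two events $\{\|\nabla F_\pm(\hat w)\|<3\eps\}$ are disjoint. Hence one of them has probability at most $3/4$ under its own instance. That instance has $\E\|\nabla F(\hat w)\|^2\ge9\eps^2/4$. \qed

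\subsection{Proof of Theorem~\ref{thm:upper}}

The condition $\sigma^2\ge(n+\omega)\eps^2$ and the inequality $(n+\omega)^2\ge n(1+\omega)$ give
\begin{equation}\label{eq:V}
V\ge1+\omega,\qquad V^2\ge(1+\omega)^3/n .
\end{equation}
We use two standard estimates for gradient shifts \cite{diana,cgd}. Condition on the past and on $w_k$. Then $\xi_k=\wg_k-\nabla F(w_k)$ has mean zero, and for any fixed $y$,
\begin{align}
\E\|\xi_k\|^2&\le V\eps^2+\frac\omega{n^2}\sum_i\|h_k^i-\nabla f_i(w_k)\|^2,\label{eq:var}\\
\E\|h_{k+1}^i-y\|^2&\le(1-\gamma)\|h_k^i-y\|^2+\gamma\|\nabla f_i(w_k)-y\|^2+\gamma\sigma^2.\label{eq:shift}
\end{align}
The first follows from the independence of the workers. For the second, expand the square and use $\gamma^2(1+\omega)=\gamma$.

\emph{Warm start.} The mean squared shift error is initially $\frac1n\sum_i\|\nabla f_i(0)\|^2\le\zeta^2+2L\Delta$. Take
\[
K_0=\big\lceil(1+\omega)\log\big(2+(\zeta^2+2L\Delta)/\sigma^2\big)\big\rceil,\qquad K_1=\lceil3V\rceil .
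\]
By \eqref{eq:shift}, the expected error is at most $2\sigma^2$ after $K_0$ rounds and throughout the rest of the warm start. By \eqref{eq:var}, the next $K_1$ gradient errors are martingale differences with second moment at most $3V\eps^2$. Define
\[
e_k=v_k-\nabla F(x_k),\qquad\mathcal H_k=\frac1n\sum_i\E\|h_k^i-\nabla f_i(x_k)\|^2 .
\]
We have shown that $\E\|e_0\|^2\le\eps^2$ and $\mathcal H_0\le2\sigma^2$.

\emph{The correction.} Let $\E_k$ condition on the history before $w_k$ is drawn, and let $D_k=\nabla F(x_{k+1})-\nabla F(x_k)$. In the last two cases of \eqref{eq:J},
\[
\E_kJ_k=\int_0^1\nabla^2F(x_k+t\delta_k)\delta_k\,dt=D_k .
\]
A standard Gaussian $d\times m$ matrix $S$ satisfies $\E\|SS^\top y/m\|^2=\frac{d+m+1}m\|y\|^2\le\frac{3d}m\|y\|^2$. In the second case of \eqref{eq:J}, this bounds the second moment without compression by $\frac{3d}mL^2\|\delta_k\|^2$. Compression adds at most
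\[
\frac{\omega'L^2}{nm^2}\sum_{a=1}^m\E\|s_a\|^2\langle s_a,\delta_k\rangle^2=\frac{\omega'(d+2)}{nm}L^2\|\delta_k\|^2 .
\]
In the third case, applying the same estimate to $S_k'$ and then to $S_k''$ gives the bound $9d^2L^2\|\delta_k\|^2/(m_1m_2)$. So in both cases $\E_k\|J_k\|^2\le54\rho L^2\|\delta_k\|^2$.

\emph{The tracking error.} Take $\lambda=1/(63V)$. The update of $v_k$ gives
\[
e_{k+1}=(1-\lambda)e_k+(1-\lambda)(J_k-D_k)+\lambda\big(\nabla F(w_k)-\nabla F(x_{k+1})\big)+\lambda\xi_k .
\]
Hence $\E_ke_{k+1}=(1-\lambda)e_k+\mu_k$. Here $\|\mu_k\|\le\lambda L\|\delta_k\|$ if $\rho<V$, and $\|\mu_k\|\le L\|\delta_k\|$ if $\rho\ge V$. By convexity, $\|\E_ke_{k+1}\|^2\le(1-\lambda)\|e_k\|^2+\|\mu_k\|^2/\lambda$. The conditional variance of $e_{k+1}$ is at most $3\E_k(\|J_k\|^2+\lambda^2L^2\|\delta_k\|^2+\lambda^2\|\xi_k\|^2)$. In every case,
\begin{equation}\label{eq:err}
\E\|e_{k+1}\|^2\le(1-\lambda)\E\|e_k\|^2+O(\Lambda)L^2\E\|\delta_k\|^2+3\lambda^2\E\|\xi_k\|^2 .
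\end{equation}

Apply \eqref{eq:shift} with $y=\nabla f_i(x_{k+1})$, and use Young's inequality with parameter $\gamma/2$:
\[
\mathcal H_{k+1}\le(1-\gamma/2)\mathcal H_k+(2/\gamma)L^2\E\|\delta_k\|^2+\gamma\sigma^2 .
\]
Let $\Sigma=L^2\sum_{k<K}\E\|\delta_k\|^2$ and assume $K\ge4V$. Summing and using \eqref{eq:V}, we get $\sum_{k<K}\mathcal H_k\le3K\sigma^2+4(1+\omega)^2\Sigma$. By \eqref{eq:var} and \eqref{eq:V},
\[
\sum_{k<K}\E\|\xi_k\|^2\le KV\eps^2+\frac{2\omega}n\Big(\sum_{k<K}\mathcal H_k+\Sigma\Big)\le7KV\eps^2+10V^2\Sigma .
\]
Summing \eqref{eq:err} now gives, for an absolute constant $\kappa_5\ge1$,
\begin{equation}\label{eq:sumerr}
\sum_{k<K}\E\|e_k\|^2\le63V\eps^2+\kappa_5\Lambda V\Sigma+K\eps^2/3 .
\end{equation}

\emph{Descent.} By smoothness,
\[
F(x_{k+1})\le F(x_k)-\tfrac\alpha2\|\nabla F(x_k)\|^2+\tfrac\alpha2\|e_k\|^2-\tfrac\alpha2(1-L\alpha)\|v_k\|^2 .
\]
Take $\alpha=1/(2L\sqrt{\kappa_5\Lambda V})$. Then $1-L\alpha\ge1/2$ and $\kappa_5\Lambda V\Sigma=\frac14\sum_{k<K}\E\|v_k\|^2$. Summing over $k$ and using \eqref{eq:sumerr}, we obtain
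\[
\E\|\nabla F(\hat w)\|^2\le\frac{2\Delta}{\alpha K}+\frac{63V\eps^2}K+\frac{\eps^2}3 .
\]
This is at most $\eps^2$ for $K=\lceil189V+6\Delta/(\alpha\eps^2)\rceil=O(K_\star)$. Adding the $K_0+K_1$ warm-start rounds completes the proof. \qed

\end{document}
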